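# Non-Normal Modal Description Logics: A Dichotomy for Finite Axiomatisability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal modal description logics extend $\mathcal{ALC}$ with modal operators interpreted on neighbourhood frames. Dalmonte, Mazzullo, Ozaki and Troquard introduced 39 such systems, and their tableaux treat agglomeration by rules with unboundedly many premises. We determine when finitely many axiom and rule schemata, free of side conditions and sound in every model, can derive all valid formulas instead. On constant domains, this fails exactly for the 11 systems with agglomeration but without monotonicity. On varying domains, it fails exactly for the 8 of these that also lack factivity. In these 19 cases, for every $k\geq 2$, some valid formula of modal depth one with $k$ concept names requires a schema with at least $k-1$ concept names. We give strongly complete Hilbert calculi for all 78 cases, finite in the other 59. In our 19 infinite calculi, rules of exponential arity are sufficient and in general necessary, even after finitely many sound schemata are added.

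## 1 Introduction

*Non-normal modal logics* allow one to reason about agency, obligation or belief while accepting only some of the principles built into relational semantics [4, 10]. Combining them with *description logics* makes the same choice available for reasoning about objects [7, 8]. Dalmonte, Mazzullo, Ozaki and Troquard [9] organise these combinations into 39 systems, generated by seven conditions on neighbourhood frames. Among the conditions are *monotonicity* ($\mathbf M$), *agglomeration* ($\mathbf C$) and *factivity* ($\mathbf T$).

In [9], each condition is paired with a short principle for concepts and one for formulas. The tableau rules for systems with $\mathbf C$, however, combine arbitrarily many modalised constraints about arbitrarily many objects. Propositionally, such rules are only the price of avoiding cut, since one binary axiom replaces them in a Hilbert calculus. We ask whether the same improvement is possible for description logics.

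An example shows the difficulty. A warehouse has $k$ loading bays, the concept $A_j$ holds of the lorries in bay $j$, and $\Box$ expresses obligation. Write $\langle C\rangle$ for "something is a $C$". Suppose that for each bay some lorry ought to be in it, while some bay ought to be free. With agglomeration, the impossible becomes obligatory:
$$\langle\Box A_1\rangle\wedge\dots\wedge\langle\Box A_k\rangle\wedge\Box\big(\neg\langle A_1\rangle\vee\dots\vee\neg\langle A_k\rangle\big)\ \to\ \Box\,\mathsf{false}.$$
Given monotonicity, we can prove this one lorry at a time, passing from $\langle\Box A_j\rangle$ to $\Box\langle A_j\rangle$. Without monotonicity, that step is unsound, but the formula remains valid. We show that a proof must then handle almost all the bays in a single step.

Our main result is a dichotomy for calculi made of schemata that have no side conditions and preserve validity in each model. A finite complete calculus exists, except when $\mathbf C$ is present, $\mathbf M$ is absent, and either the domain is constant or $\mathbf T$ is absent. On constant domains, the exceptions include the agency logic of the running example in [9]. For the exceptions we give infinite calculi, and we bound the arity of the rules they need by exponentials from above and below.

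Full first-order non-normal modal logics were axiomatised on constant domains by Arló-Costa and Pacuit [2], but their derivations may use any number of variables. The closest positive result is due to Cintula, Metcalfe and Tokuda [5], who axiomatise the one-variable fragment of any first-order logic based on a variety of lattice-ordered algebras with superamalgamation. Our finite calculi are in the same spirit, and they also cover roles, individual names and varying domains. The propositional logics $\mathbf{EC}$ and $\mathbf{ECN}$ are known to lack Craig interpolation [1], which does not by itself exclude a finite axiomatisation. Our lower bounds follow the pattern of Monk's argument [14]: we build a non-standard structure that small schemata cannot tell apart from a genuine model. That pattern has been applied to products of normal modal logics in [12, 13]. We are not aware of earlier results on finite axiomatisability for the systems of [9].

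Section 2 fixes the definitions. Section 3 presents the calculi, Section 4 the lower bounds, and Section 5 some open questions. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Syntax

Fix $n\geq1$. *Concepts* and *formulas* are given by
$$C::=\top\mid A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC,\qquad \varphi::=C\sqsubseteq C\mid C(a)\mid r(a,b)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi,$$
where $1\le i\le n$, and $A$, $r$ and $a,b$ range over countably infinite sets of concept, role and individual names. Concepts $\Box_iC$ are *modalised*. The other connectives, including $\to$ on concepts, are defined as usual. We put
$$[C]:=(\top\sqsubseteq C),\qquad\langle C\rangle:=\neg[\neg C],\qquad\mathsf{true}:=[\top],\qquad\mathsf{false}:=\neg\mathsf{true}.$$

### 2.2 Semantics

We use the semantics of [9]. A *frame* is a non-empty set $W$ with functions $\mathcal N_i\colon W\to2^{2^W}$. A *varying domain model* adds an $\mathcal{ALC}$ interpretation $\mathcal I_w$ with non-empty domain $\Delta_w$ for each $w\in W$. It is a *constant domain model* if neither $\Delta_w$ nor the interpretation of individual names depends on $w$. The non-modal constructs are evaluated at each world in the standard way, and
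$$(\Box_iC)^{\mathcal I_w}=\{d\in\Delta_w\mid\llbracket C\rrbracket_d\in\mathcal N_i(w)\},\qquad w\models\Box_i\psi\ \text{ iff }\ \llbracket\psi\rrbracket\in\mathcal N_i(w),$$
where $\llbracket C\rrbracket_d=\{w'\mid d\in C^{\mathcal I_{w'}}\}$ and $\llbracket\psi\rrbracket=\{w'\mid w'\models\psi\}$. A formula $\psi$ is *valid in a model* if $\llbracket\psi\rrbracket=W$.

### 2.3 Frame Conditions and Axiomatisability

The following conditions are required for all $i$, all $w$ and all $X,Y\subseteq W$.

| Letter | Condition |
|---|---|
| $\mathbf M$ | $X\in\mathcal N_i(w)$ and $X\subseteq Y$ imply $Y\in\mathcal N_i(w)$ |
| $\mathbf C$ | $X,Y\in\mathcal N_i(w)$ implies $X\cap Y\in\mathcal N_i(w)$ |
| $\mathbf N$ | $W\in\mathcal N_i(w)$ |
| $\mathbf T$ | $X\in\mathcal N_i(w)$ implies $w\in X$ |
| $\mathbf D$ | $X\in\mathcal N_i(w)$ implies $W\setminus X\notin\mathcal N_i(w)$ |
| $\mathbf P$ | $\emptyset\notin\mathcal N_i(w)$ |
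| $\mathbf Q$ | $W\notin\mathcal N_i(w)$ |

Throughout, $L$ is a set of these letters that includes neither $\{\mathbf M,\mathbf Q\}$ nor $\{\mathbf N,\mathbf Q\}$. It is named by writing its letters after $\mathbf E$. Up to equivalence there are 39 such sets [9]. A *domain regime* $\tau$ is either $\mathsf c$ (constant) or $\mathsf v$ (varying). An *$(L,\tau)$-model* is a model of regime $\tau$ whose frame satisfies $L$. A formula is *$(L,\tau)$-valid* if it is valid in all such models.

On varying domains, $\llbracket\top\rrbracket_d$ can be a proper subset of $W$. The concept forms of the $\mathbf N$-, $\mathbf Q$- and $\mathbf D$-principles listed in [9] can therefore fail there, and we do not assume them.

A *schema* consists of finitely many premises (none, for an axiom) and a conclusion. These are formulas that may also contain formula variables. Its *instances* arise by uniformly substituting concepts for concept names, formulas for formula variables, role names for role names, and individual names for individual names. Its *rank* is the number of distinct concept names in it.

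A schema is *sound* for $(L,\tau)$ if, whenever the premises of an instance are valid in an $(L,\tau)$-model, so is the conclusion. A *calculus* is a set of sound schemata, and derivations are built from their instances. A calculus is *complete* if it derives every $(L,\tau)$-valid formula. It is *strongly complete* if it derives $\varphi$ from a set $\Omega$ whenever $\varphi$ is valid in every $(L,\tau)$-model in which all of $\Omega$ is valid.

We call $(L,\tau)$ *wild* if $\mathbf C\in L$, $\mathbf M\notin L$, and either $\tau=\mathsf c$ or $\mathbf T\notin L$. Otherwise it is *tame*.

| Systems | Constant | Varying |
|---|---|---|
| $\mathbf{EC},\mathbf{ECD},\mathbf{ECP},\mathbf{ECQ},\mathbf{ECDQ},\mathbf{ECPQ},\mathbf{ECN},\mathbf{ECND}$ | wild | wild |
| $\mathbf{ECT},\mathbf{ECTQ},\mathbf{ECNT}$ | wild | tame |
| the other 28 | tame | tame |

## 3 Calculi for Formula Validity

Fix finitely many tautologies, in at most three letters each, that axiomatise propositional logic with modus ponens. The *base calculus* consists of:

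- modus ponens and these tautologies, read as formulas;
- $[\top]$, and $[C]$ for each of these tautologies $C$, read as a concept;
- $[C\to D]\to([C]\to[D])$ and $(C\sqsubseteq D)\leftrightarrow[C\to D]$;
- $[C\to D]\to[\exists r.C\to\exists r.D]$, $\ [\neg\exists r.\bot]$, and $[\exists r.(C\sqcup D)\to\exists r.C\sqcup\exists r.D]$;
- $[C]\to C(a)$, $\ (\neg C)(a)\leftrightarrow\neg(C(a))$, and $(C\sqcap D)(a)\leftrightarrow C(a)\wedge D(a)$;
- $r(a,b)\wedge C(b)\to(\exists r.C)(a)$.

To describe the modal rules we use *variables* $x,y,\dots$, which do not occur in the rules themselves. An *item* is a formula or an expression $C(x)$. For $\gamma=C(x)$, we let $\Box_i\gamma$ be $(\Box_iC)(x)$. A *sequent* $S=(\Lambda\Rightarrow\Pi)$ is a pair of finite lists of items. Its *translation* is the formula
$$S^\tau:=\bigvee_{\psi\in\Lambda}\neg\psi\ \vee\bigvee_{\psi\in\Pi}\psi\ \vee\ \bigvee_x\,(\Lambda_x\sqsubseteq\Pi_x).$$
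Here $\psi$ ranges over formulas, $\Lambda_x$ is the conjunction of the $C$ with $C(x)\in\Lambda$, and $\Pi_x$ is the disjunction of the $D$ with $D(x)\in\Pi$. In $S^{\mathsf c}$, $x$ ranges over all variables of $S$. In $S^{\mathsf v}$, it ranges only over those of $\Lambda$.

The two rule families are
$$\mathsf R\ \ \frac{(\gamma_1,\dots,\gamma_k\Rightarrow\delta)^\tau\qquad\{(\delta\Rightarrow\gamma_j)^\tau\}_{j\le k}}{(\Box_i\gamma_1,\dots,\Box_i\gamma_k\Rightarrow\Box_i\delta)^{\mathsf c}}$$
and
$$\mathsf R_{\mathbf D}\ \ \frac{(\gamma_1,\dots,\gamma_k,\delta_1,\dots,\delta_l\Rightarrow\ )^\tau\qquad\{(\ \Rightarrow\gamma_j,\delta_{j'})^\tau\}_{j\le k,\ j'\le l}}{(\Box_i\gamma_1,\dots,\Box_i\gamma_k,\Box_i\delta_1,\dots,\Box_i\delta_l\Rightarrow\ )^{\mathsf c}}.$$
The premises in braces are omitted if $\mathbf M\in L$. We require $k,l\ge1$, and $k=l=1$ if $\mathbf C\notin L$. Before translation, these are the contrapositives of tableau rules in [9], which have propositional precursors in [6, 15].

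For $2\le\kappa\le\infty$, the system $\mathcal H_L^\tau(\kappa)$ extends the base calculus with:

- $\mathsf R$ and, if $\mathbf D\in L$, $\mathsf R_{\mathbf D}$, both restricted to *arity* $k,l\le\kappa$;
- $\Box_i\mathsf{true}$ if $\mathbf N\in L$, $\ \neg\Box_i\mathsf{false}$ if $\mathbf P\in L$, and $\neg\Box_i\mathsf{true}$ if $\mathbf Q\in L$;
- $\Box_i\psi\to\psi$ and $\Box_iC\sqsubseteq C$ if $\mathbf T\in L$;
- the *rigidity axiom* $(\Box_iC)(a)\leftrightarrow\Box_i(C(a))$ if $\tau=\mathsf c$.

Apart from $i$, $k$ and $l$, the schema behind an application of $\mathsf R$ or $\mathsf R_{\mathbf D}$ depends only on which items are formulas and which share a variable. So $\mathcal H^\tau_L(\kappa)$ is a finite set of schemata when $\kappa$ is finite.

**Theorem 1.** *For every $L$ and $\tau$, the following hold.*

1. *$\mathcal H^\tau_L(\infty)$ is sound and strongly complete.*
2. *If $(L,\tau)$ is tame, the finite calculus $\mathcal H^\tau_L(2)$ is strongly complete.*
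3. *Every $(L,\tau)$-valid formula with $b$ distinct modalised subconcepts is derivable in $\mathcal H^\tau_L(4^b+2)$.*

In particular, a finite calculus always suffices for the fragment without modalised concepts studied in [9].

## 4 Lower Bounds

Write $\Box$ for $\Box_1$. We use two families of formulas of modal depth one. Each formula is determined by a finite set $\Theta$ of concept names and by formulas $\alpha$ and $\omega$, and has the form
$$\alpha\wedge\Box(\omega\vee\chi)\to\Box\chi,\qquad\text{where }\ \chi=\begin{cases}\bigwedge_{A\in\Theta}[A]&\text{if }\tau=\mathsf c,\\ \mathsf{false}&\text{if }\tau=\mathsf v.\end{cases}\tag{1}$$
Each also comes with a set $\mathcal A$ of non-empty, pairwise incomparable subsets of $\Theta$, called *addresses*.

The formula $\varphi_k^\tau$, for $k\geq2$, is the warehouse example, adapted to $\tau$. Here $\Theta=\{A_1,\dots,A_k\}$, the addresses are the $k$ singletons, and
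$$\alpha=\bigwedge_j\langle\Box A_j\rangle,\qquad\omega=\bigvee_j[\neg A_j].$$

The formula $\xi_m^\tau$, for $m\geq4$, numbers $2^m$ bays in binary. Here $\Theta=\{B_j^\varepsilon\mid1\le j\le m,\ \varepsilon\in\{0,1\}\}$, the addresses are the $2^m$ sets $\{B_1^{\varepsilon_1},\dots,B_m^{\varepsilon_m}\}$, and
$$\alpha=\bigwedge_{j,\varepsilon}[\exists r_j.\Box B_j^\varepsilon]\ \wedge\bigwedge_{l<j,\ \varepsilon}(\Box B_l^\varepsilon\sqsubseteq\forall r_j.\Box B_l^\varepsilon),$$
$$\omega=\bigwedge_j([G_j]\vee[\neg G_j])\ \wedge\ [\neg(H_1\sqcap\dots\sqcap H_m)].$$
The $G_j$ are further concept names, and $H_j$ abbreviates $(G_j\sqcap B_j^1)\sqcup(\neg G_j\sqcap B_j^0)$. The formula $\xi^\tau_m$ has $O(m^2)$ symbols and $2m$ distinct modalised subconcepts.

**Proposition 2.** *If $\mathbf C\in L$, then all instances of $\varphi_k^\tau$ and $\xi_m^\tau$ are $(L,\tau)$-valid.*

**Theorem 3.** *Let $(L,\tau)$ be wild and $k\geq2$. Every derivation of $\varphi_k^\tau$ from sound schemata uses a schema of rank at least $k-1$.*

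The bound is within one of optimal, since $\varphi_k^\tau$ is itself a sound schema of rank $k$. The theorem places no limit on the length or modal depth of schemata, or on their role names, individual names and formula variables. With Theorem 1 and Proposition 2, it gives the dichotomy.

**Corollary 4.** *For every $L$ and $\tau$, the following are equivalent:*

1. *$(L,\tau)$ is tame;*
2. *there is a finite strongly complete calculus;*
3. *there is a complete calculus, finite or not, whose schemata have bounded rank.*

The exponential in Theorem 1(3) is also unavoidable.

**Theorem 5.** *Let $(L,\tau)$ be wild and $m\ge4$. Extend $\mathcal H_L^\tau(\infty)$ by any set of sound schemata of rank less than $m$. Every derivation of $\xi_m^\tau$ in the resulting calculus applies $\mathsf R$ or $\mathsf R_{\mathbf D}$ with at least $2^m$ distinct variables, and so contains a formula with at least $2^m$ disjuncts. In particular, $\mathcal H^\tau_L(\kappa)$ does not derive $\xi_m^\tau$ if $\kappa<2^{m-1}$.*

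In the wild cases, the arity needed for formulas with $b$ modalised subconcepts is thus $2^{\Theta(b)}$.

The lower bound on rank survives when different modalities obey different conditions or interact.

**Corollary 6.** *Let $(L,\tau)$ be wild. Let $\mathcal C$ be a class of frames in which $\mathcal N_1$ satisfies $\mathbf C$, and suppose that $\mathcal C$ contains every frame satisfying $L$ with $\mathcal N_1=\dots=\mathcal N_n$. Then no set of schemata of bounded rank is sound and complete for the models of regime $\tau$ over $\mathcal C$.*

In the running example of [9], which follows Elgesem [10], "does" obeys $\mathbf C$, $\mathbf T$ and $\mathbf Q$, and "can do" obeys $\mathbf Q$. Taking $L=\mathbf{ECTQ}$ shows that this logic has no finite complete calculus on constant domains, whether or not doing is required to imply being able to do.

Finally, the exclusion of side conditions is essential. Consider the following *naming rule*, familiar from hybrid logic [3]: from $\psi\vee C(a)$ infer $\psi\vee[C]$, provided that $a$ occurs in neither $\psi$ nor $C$.

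**Proposition 7.** *For every $L$, the system $\mathcal H^{\mathsf c}_L(2)$ with the naming rule derives exactly the $(L,\mathsf c)$-valid formulas.*

## 5 Discussion

Rules of unbounded arity have two different explanations in the systems of [9]. In the tame cases, binary rules replace them once modus ponens is available. In the wild cases, they express a property of the semantics that no finite set of sound schemata captures. The obstacle appears already with one modality, at modal depth one, and without roles or individual names.

Two questions remain open. First, our schemata preserve validity in each model, as the usual congruence and monotonicity rules do. We do not know whether finitely many merely *admissible* schemata, which need only preserve $(L,\tau)$-validity, can generate a wild logic. Second, Theorem 1 treats independent modalities that obey the same conditions. Corollary 6 carries the negative half of the dichotomy over to interacting modalities, and it would be useful to know which interactions preserve the positive half.

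## References

1. Akbar Tabatabai, A., Iemhoff, R., Jalali, R.: Uniform Lyndon interpolation for basic non-normal modal logics. In: WoLLIC (2021)
2. Arló-Costa, H., Pacuit, E.: First-order classical modal logic. Studia Logica 84 (2006)
3. Blackburn, P., ten Cate, B.: Pure extensions, proof rules, and hybrid axiomatics. Studia Logica 84 (2006)
4. Chellas, B.F.: Modal Logic: An Introduction. Cambridge University Press (1980)
5. Cintula, P., Metcalfe, G., Tokuda, N.: One-variable fragments of first-order logics. arXiv:2310.15806
6. Dalmonte, T., Lellmann, B., Olivetti, N., Pimentel, E.: Hypersequent calculi for non-normal modal and deontic logics: countermodels and optimal complexity. arXiv:2006.05436
7. Dalmonte, T., Mazzullo, A., Ozaki, A.: On non-normal modal description logics. In: DL, CEUR-WS 2373 (2019)
8. Dalmonte, T., Mazzullo, A., Ozaki, A.: Reasoning in non-normal modal description logics. arXiv:2207.00119
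9. Dalmonte, T., Mazzullo, A., Ozaki, A., Troquard, N.: Non-normal modal description logics (extended version). arXiv:2307.12265
10. Elgesem, D.: The modal logic of agency. Nordic Journal of Philosophical Logic 2 (1997)
11. Gabbay, D.M., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)
12. Hampson, C., Kikot, S., Kurucz, A., Marcelino, S.: Non-finitely axiomatisable modal product logics with infinite canonical axiomatisations. arXiv:1905.09536
13. Kurucz, A., Marcelino, S.: Non-finitely axiomatisable two-dimensional modal logics. Journal of Symbolic Logic 77 (2012)
14. Monk, J.D.: Nonfinitizability of classes of representable cylindric algebras. Journal of Symbolic Logic 34 (1969)
15. Vardi, M.Y.: On the complexity of epistemic reasoning. In: LICS (1989)

## A Proofs for Section 3

### A.1 Soundness

The base calculus and the modal axioms are sound by inspection. For the rules, an *assignment* $f$ maps variables into $\bigcup_w\Delta_w$. Put $\llbracket C(x)\rrbracket_f=\llbracket C\rrbracket_{f(x)}$ and $\llbracket\psi\rrbracket_f=\llbracket\psi\rrbracket$. A sequent *holds at $w$ under $f$* if $w\notin\llbracket\gamma\rrbracket_f$ for some item $\gamma$ on its left, or $w\in\llbracket\delta\rrbracket_f$ for some item $\delta$ on its right.

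Since different variables receive their values independently,
$$w\models S^{\mathsf c}\quad\text{iff}\quad S\text{ holds at }w\text{ under every assignment into }\Delta_w.\tag{2}$$
Moreover, if $w\models S^{\mathsf v}$, then $S$ holds at $w$ under *every* assignment. Indeed, if the true disjunct belongs to a variable $x$ with $f(x)\notin\Delta_w$, then $x$ occurs in an item on the left, and that item is false. In all other cases the true disjunct directly makes $S$ hold.

Thus, in either regime, valid premises hold at all worlds under all assignments. Fix $f$ and let $X=\bigcap_j\llbracket\gamma_j\rrbracket_f$. The premises of $\mathsf R$ give $X=\llbracket\delta\rrbracket_f$. Those of $\mathsf R_{\mathbf D}$ give $X=W\setminus\bigcap_{j'}\llbracket\delta_{j'}\rrbracket_f$. If $\mathbf M\in L$, both statements hold with $\subseteq$ in place of $=$. The frame conditions and (2) now yield the conclusions.

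### A.2 Completeness

Suppose that $\varphi$ is not derivable from $\Omega$ in $\mathcal H_L^\tau(\kappa)$, and write $\vdash$ for derivability from $\Omega$ in this system. Let $\Sigma$ be the set of subconcepts of $\Omega\cup\{\varphi\}$. Assume that at least one of the following holds:

- $\kappa=\infty$;
- $(L,\tau)$ is tame;
- $\Sigma$ contains only $b<\infty$ modalised concepts, and $\kappa\ge4^b+2$.

We build an $(L,\tau)$-model in which $\Omega$ is valid and $\varphi$ is not. This completes the proof of all three parts of Theorem 1. As in quasimodel constructions [11], each type will be realised many times.

A *state* is a maximal propositionally consistent set $\Gamma$ of formulas containing every $\psi$ with $\vdash\psi$. A formula is derivable iff it belongs to all states, so some state omits $\varphi$. A *$\Gamma$-type* is a maximal propositionally consistent set of concepts that includes $\{C\mid[C]\in\Gamma\}$. Write $t\to_rt'$ if $\exists r.C\in t$ for all $C\in t'$.

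**Claim 1.** *Let $\Gamma$ be a state.*

1. *$(C\sqsubseteq D)\in\Gamma$ iff every $\Gamma$-type containing $C$ contains $D$.*
2. *Each $t_a=\{C\mid C(a)\in\Gamma\}$ is a $\Gamma$-type, and $r(a,a')\in\Gamma$ implies $t_a\to_rt_{a'}$.*
3. *If a $\Gamma$-type $t$ contains $\exists r.C$, then $t\to_rt'$ for some $\Gamma$-type $t'$ containing $C$.*

*Proof of Claim.* The set $\{C\mid[C]\in\Gamma\}$ contains all concept tautologies and is closed under modus ponens. The $\Gamma$-types are therefore the ultrafilters of the Boolean algebra of concepts modulo this set, which gives Point 1. Point 2 follows from the axioms for assertions. By the axioms for $\exists r$, the set $\{D\mid\exists r.D\notin t\}$ is an ideal of this algebra. It omits $C$, so some ultrafilter contains $C$ and is disjoint from it. This gives Point 3. ∎

Fix a set $U$ of cardinality $2^{\aleph_0}$, disjoint from the individual names. Its elements serve both as objects and as variables. A *world* is a pair $(\Gamma,h)$, where $\Gamma$ is a state and $h$ is a partial function from $U$ to the $\Gamma$-types under which every $\Gamma$-type has infinitely many preimages. If $\tau=\mathsf c$, we require $h$ to be total. Let $W$ be the set of worlds.

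There are at most $2^{\aleph_0}$ types. Hence, for any state, finitely many values of $h$ can be prescribed freely, and changing finitely many values in a world gives another world. If $\tau=\mathsf v$, "undefined" is a permitted value in both statements. Put
$$|\psi|=\{(\Gamma,h)\mid\psi\in\Gamma\},\qquad|C(d)|=\{(\Gamma,h)\mid d\in\operatorname{dom}h,\ C\in h(d)\}\quad(d\in U).$$

An item is *present* at $w=(\Gamma,h)$ if it is a formula or its variable lies in $\operatorname{dom}h$. Fix an index $i$, and call $\gamma$ *boxed* at $w$ if $w\in|\Box_i\gamma|$. Boxed items are present.

A *list* is a finite non-empty list of items, of length one if $\mathbf C\notin L$. It is boxed if all its items are. Put $|\bar\gamma|=\bigcap_j|\gamma_j|$. Let $X\preceq Y$ mean $X\subseteq Y$ if $\mathbf M\in L$, and $X=Y$ otherwise.

**Claim 2.** *Let $\bar\gamma$ and $\bar\delta$ be lists of length at most $\kappa$ that are boxed at $w$.*

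- *(a) If $\delta$ is present at $w$ and $|\bar\gamma|\preceq|\delta|$, then $\delta$ is boxed at $w$.*
- *(b) If $\mathbf D\in L$, then $|\bar\gamma|\not\preceq W\setminus|\bar\delta|$.*

*Proof of Claim.* Evaluate sequents by means of the sets $|\cdot|$. We first show that $\vdash S^\tau$ whenever $S=(\Lambda\Rightarrow\Pi)$ holds at all worlds.

Otherwise, some state $\Gamma$ omits every disjunct of $S^\tau$. For each variable $x$ contributing a disjunct, Claim 1(1) provides a $\Gamma$-type containing $\Lambda_x$ but not $\Pi_x$, which we prescribe as $h(x)$. Other variables exist only if $\tau=\mathsf v$, and they occur only on the right. We leave $h$ undefined on them. Then $S$ fails at the resulting world, a contradiction.

Conversely, by Claim 1(1), if $\vdash S^{\mathsf c}$, then $S$ holds at every world where all its items are present.

Under the hypothesis of (a), the premises of $\mathsf R$ are thus derivable, and its conclusion shows that $\delta$ is boxed at $w$. If (b) failed, the premises of $\mathsf R_{\mathbf D}$ would be derivable, and its conclusion would contradict that both lists are boxed. ∎

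**Claim 3.** *Claim 2 holds for lists of any length.*

*Proof of Claim.* There is nothing to prove if $\kappa=\infty$ or $\mathbf C\notin L$, so assume that $\kappa$ is finite and $\mathbf C\in L$. By Claim 2(a), two boxed formulas can be replaced by their conjunction. Likewise, boxed items $C(d)$ and $C'(d)$ can be replaced by $(C\sqcap C')(d)$. This *merging* keeps a list boxed and preserves its intersection. It leaves at most one formula and at most one item per variable.

In (a), call a variable *foreign* if it does not occur in $\delta$. Three cases remain.

*Case 1: $\mathbf M\in L$.* For (a), merge $\bar\gamma$, and consider an item $C(d)$ with $d$ foreign. Since $|C(d)|\subseteq|\langle C\rangle|$, Claim 2(a) shows that $\langle C\rangle$ is boxed at $w$. Replace $C(d)$ by $\langle C\rangle$.

The new intersection is still included in $|\delta|$. Indeed, given a world in it, change the value at $d$ to a type containing $C$. The result lies in the old intersection, and the change does not affect membership in $|\delta|$. After removing all foreign variables in this way and merging again, we have at most two items, and Claim 2(a) applies.

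If (b) failed, the concatenation of the two lists would have empty intersection. By (a), both $\mathsf{false}$ and $\mathsf{true}$ would be boxed at $w$, contrary to Claim 2(b).

*Case 2: $\mathbf M\notin L$, $\mathbf T\in L$ and $\tau=\mathsf v$.* By the axioms for $\mathbf T$, $w$ belongs to the intersection of every list boxed at $w$. This proves (b).

In (a), it gives $w\in|\bar\gamma|=|\delta|$. If $\bar\gamma$ contained a foreign variable $d$, making $w$ undefined at $d$ would give a world in $|\delta|\setminus|\bar\gamma|$. So there is no foreign variable. Merging leaves at most two items, and Claim 2(a) applies.

*Case 3: $\mathbf M\notin L$ and $\kappa\geq 4^b+2$, with $(L,\tau)$ wild.* In this case the claim needs a restriction, and we prove and use it only for *$\Sigma$-lists*. These are the lists in which every item $C(d)$ with $d\in U$ satisfies $\Box_iC\in\Sigma$.

In (b), the *profile* of a variable is the pair of sets of concepts attached to it in $\bar\gamma$ and in $\bar\delta$. In (a), only foreign variables have profiles, and the second set is empty. There are at most $4^b$ profiles.

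Suppose that distinct variables $d$ and $d'$ of the lists have the same profile, and delete all items containing $d'$. For a world $w'$, let $w''$ result from giving $d'$ the value of $d$, possibly "undefined". Then $w'$ is in the intersection of a shortened list iff $w''$ is in that of the original list. In (a), we also have $w'\in|\delta|$ iff $w''\in|\delta|$. The deletion therefore preserves the equation $|\bar\gamma|=|\delta|$, or the equation $|\bar\gamma|=W\setminus|\bar\delta|$, respectively.

Repeating this leaves at most $4^b+1$ variables. After merging, the lists have length at most $4^b+2$, and Claim 2 applies. ∎

In all cases we now use only $\Sigma$-lists. Define
$$\mathcal N_i(w)=\{Y\subseteq W\mid|\bar\gamma|\preceq Y\text{ for some }\Sigma\text{-list }\bar\gamma\text{ boxed at }w\}.$$
Let $\delta$ be a formula, or an item $C(d)$ present at $w$ with $\Box_iC\in\Sigma$. The definition and Claim 3(a) give
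$$|\delta|\in\mathcal N_i(w)\quad\text{iff}\quad w\in|\Box_i\delta|.\tag{3}$$

The frame satisfies every condition in $L$:

- $\mathbf M$ and $\mathbf C$ hold by construction.
- $\mathbf N$, $\mathbf P$ and $\mathbf Q$ follow from their axioms and (3), as $|\mathsf{true}|=W$ and $|\mathsf{false}|=\emptyset$.
- $\mathbf T$ holds because its axioms put $w$ into $|\gamma|$ for every $\gamma$ boxed at $w$.
- $\mathbf D$ follows from Claim 3(b).

It remains to define $\mathcal I_w$ for $w=(\Gamma,h)$. If $\tau=\mathsf c$, add the individual names as objects, with $a^{\mathcal I_w}=a$ and $h(a)=t_a$. If $\tau=\mathsf v$, choose pairwise distinct objects $a^{\mathcal I_w}\in h^{-1}(t_a)$ so that every type keeps an unnamed preimage. Put $\Delta_w=\operatorname{dom}h$ and $A^{\mathcal I_w}=\{d\mid A\in h(d)\}$. A pair of objects named by $a$ and $a'$ belongs to $r^{\mathcal I_w}$ iff $r(a,a')\in\Gamma$. Any other pair $(d,e)$ belongs to it iff $h(d)\to_rh(e)$.

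We show by induction on $C\in\Sigma$ that $d\in C^{\mathcal I_w}$ iff $C\in h(d)$, for all $w=(\Gamma,h)$ and $d\in\Delta_w$.

- The atomic and Boolean cases are immediate.
- For $\exists r.C$, every $r$-edge $(d,e)$ satisfies $h(d)\to_rh(e)$ by Claim 1(2). Conversely, Claim 1(3) supplies a witness, which we choose unnamed.
- For $\Box_iC$ and $d\in U$, the induction hypothesis gives $\llbracket C\rrbracket_d=|C(d)|$, and (3) applies.
- For $\Box_iC$ and an added object $a$, we have $\llbracket C\rrbracket_a=|C(a)|$, where $C(a)$ is a formula. We use (3) and the rigidity axiom.

A second induction, using Claim 1(1) and (3), gives $\llbracket\psi\rrbracket=|\psi|$ for all subformulas $\psi$ of $\Omega\cup\{\varphi\}$. Every state includes $\Omega$ and some state omits $\varphi$. This proves Theorem 1. ∎

## B Proofs for Section 4

### B.1 Validity

*Proof of Proposition 2.* Suppose that the antecedent of (1) holds at $w$. For every address $s$ there is $d_s\in\Delta_w$ that belongs to $(\Box A)^{\mathcal I_w}$ for all $A\in s$. For $\varphi^\tau_k$, this is what $\alpha$ says. For $\xi^\tau_m$, start at any object and follow suitable edges along $r_1,\dots,r_m$. Step $j$ provides the required $\Box B_j^{\varepsilon_j}$ and preserves the earlier ones.

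By the $\mathbf C$-condition,
$$Y=\llbracket\omega\vee\chi\rrbracket\cap\bigcap_{s\in\mathcal A}\bigcap_{A\in s}\llbracket A\rrbracket_{d_s}\in\mathcal N_1(w).$$
Wherever $\omega$ holds, the conjunction of some address is empty. So no world of $Y$ satisfies $\omega$, and $Y\subseteq\llbracket\chi\rrbracket$.

The reverse inclusion is trivial if $\tau=\mathsf v$. If $\tau=\mathsf c$, then $\chi$ puts every object, including each $d_s$, into every $A\in\Theta$. Hence $Y=\llbracket\chi\rrbracket$ and $w\models\Box\chi$. The same argument applies to every instance. ∎

### B.2 A Non-standard Model

Fix a wild pair $(L,\tau)$ and one of the formulas (1). We build a structure $\mathcal S$ in which each object has its own neighbourhoods.

The *places* are $0$, $\infty$ and the addresses. Each place $p$ has a set $T_p$ of *labels*:
$$T_0=\mathcal A,\qquad T_\infty=2^\Theta,\qquad T_s=\{t\subseteq\Theta\mid s\not\subseteq t\}\quad(s\in\mathcal A).$$
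Let $W$ be the set of pairs $(p,h)$, where $p$ is a place and $h\colon\mathbb N\to T_p$ takes each value infinitely often. Every world has domain $\Delta=\mathbb N\cup\{*\}$, and we put $h(*)=*$. At $(p,h)$, symbols are interpreted as follows.

- Every individual name denotes $*$.
- Each $A\in\Theta$ denotes $\Delta$ if $p=0$, and $\{d\in\mathbb N\mid A\in h(d)\}$ otherwise.
- For $\xi_m^\tau$, the name $G_j$ denotes $\Delta$ if $p$ is an address containing $B_j^1$.
- For $\xi_m^\tau$ and $p=0$, the role $r_j$ links $*$ to every $e\in\mathbb N$. It also links $d\in\mathbb N$ to $e\in\mathbb N$ whenever $h(d)$ and $h(e)$ agree in their first $j-1$ bits.
- All remaining extensions of concept and role names are empty.

The formula $\omega$ holds exactly at the worlds whose place is an address. The formula $\chi$ holds exactly at place $0$ if $\tau=\mathsf c$, and nowhere if $\tau=\mathsf v$. Let $\Psi=\llbracket\omega\vee\chi\rrbracket$. Then $\Psi$ contains no world of place $\infty$, and $\llbracket\chi\rrbracket\notin\{\Psi,W\}$.

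For $d\in\mathbb N$ and $\emptyset\ne t\subseteq\Theta$, put
$$Z(t,d)=\bigcap_{A\in t}\llbracket A\rrbracket_d=\{(p,h)\mid p=0\text{ or }t\subseteq h(d)\}.$$
Let $\mathcal E=\{W\}$ if $\mathbf N\in L$, and $\mathcal E=\emptyset$ otherwise.

A *restriction* is a function $\rho$ on $\mathcal A$ with $\rho(s)\subseteq s$ for all $s$. It is *proper* if it is not the identity $\mathrm{id}$. For $w=(0,h)$ and $d\in\mathbb N$, define
$$N(w)=N^\rho(w,*)=\{\Psi\}\cup\mathcal E,$$
$$N^\rho(w,d)=N(w)\cup\{Z(t,d),\ \Psi\cap Z(t,d)\mid\emptyset\ne t\subseteq\rho(h(d))\}.$$
At worlds of other places, all these families are $\mathcal E$.

In $\mathcal S$, the non-modal constructs have their usual meaning. For every $i$, the formula $\Box_i\psi$ holds at $w$ iff $\llbracket\psi\rrbracket\in N(w)$. An object $d$ belongs to $\Box_iC$ at $w$ iff $\llbracket C\rrbracket_d\in N^{\mathrm{id}}(w,d)$.

**Claim 4.** *Formula (1) is not valid in $\mathcal S$.*

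*Proof of Claim.* Let $w=(0,h)$ and $A\in\Theta$. The set $Z(t,d)$ contains some but not all worlds of place $\infty$, and for fixed $d$ these worlds determine $t$. Hence $d\in\mathbb N$ belongs to $\Box A$ at $w$ iff $A\in h(d)$. The object $*$ does not belong to $\Box A$, since $\llbracket A\rrbracket_*$ consists only of the worlds of place $0$.

It follows that $\alpha$ holds at $w$. So does $\Box(\omega\vee\chi)$, while $\Box\chi$ does not. ∎

The *value* of a formula $\psi$ is $\llbracket\psi\rrbracket$. The value of a concept is the set of pairs $(w,d)$ such that $d$ belongs to it at $w$. Call $Y\subseteq W$ *uniform* if membership of $(p,h)$ depends only on $p$. Call $X\subseteq W\times\Delta$ *uniform* if membership of $((p,h),d)$ depends only on $p$ and $h(d)$. Put $X_d=\{w\mid(w,d)\in X\}$.

For each $d\in\mathbb N$, every pair $(p,t)$ with $t\in T_p$ occurs as $(p,h(d))$. So, for uniform $X$ and $X'$,
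$$X_d=X'_d\text{ for some }d\in\mathbb N\quad\text{iff}\quad X_d=X'_d\text{ for all }d\in\mathbb N.\tag{4}$$

**Claim 5.** *All concepts and formulas have uniform values in $\mathcal S$.*

*Proof of Claim.* We use induction. The labels occurring at $(p,h)$ depend only on $p$. Concept names and roles depend only on the place and on labels, and all individual names denote $*$. This covers the non-modal constructs. The case $\Box_i\psi$ is immediate, since $N(w)$ depends only on the place.

For $\Box_iC$, the same observation covers the object $*$. For $d\in\mathbb N$, each of $W$, $\Psi$, $Z(t,d)$ and $\Psi\cap Z(t,d)$ has the form $X'_d$, with $X'$ uniform and independent of $d$. By (4), whether $\llbracket C\rrbracket_d\in N^{\mathrm{id}}((p,h),d)$ depends only on $p$ and $h(d)$. ∎

Let $\widehat N^\rho(w)$ be the closure of $\bigcup_{d\in\Delta}N^\rho(w,d)$ under binary intersections. Let $\mathcal F^\rho$ be the ordinary frame on $W$ with $\mathcal N_i=\widehat N^\rho$ for all $i$. The next claim says that, after any proper restriction, the objects can pool their neighbourhoods without affecting uniform sets.

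**Claim 6.** *Let $\rho$ be proper, $w\in W$ and $e\in\Delta$.*

1. *For uniform $Y\subseteq W$, we have $Y\in\widehat N^\rho(w)$ iff $Y\in N(w)$.*
2. *For uniform $X\subseteq W\times\Delta$, we have $X_e\in\widehat N^\rho(w)$ iff $X_e\in N^\rho(w,e)$.*
3. *$\mathcal F^\rho$ satisfies $L$.*

*Proof of Claim.* Outside place $0$, all the families equal $\mathcal E$, which meets every condition in $L$ because $\mathbf M\notin L$ and $\{\mathbf N,\mathbf Q\}\not\subseteq L$. So let $w=(0,h)$. Since $Z(t,d)\cap Z(t',d)=Z(t\cup t',d)$, every $V\in\widehat N^\rho(w)$ can be written as
$$V=V_0\cap\bigcap_{d\in F}Z(t_d,d),$$
with $V_0\in\{\Psi,W\}$, $F\subseteq\mathbb N$ finite and $\emptyset\ne t_d\subseteq\rho(h(d))$, and with $V\in N(w)$ if $F=\emptyset$.

Choose an address $s$ with $\rho(s)\ne s$. No $t_d$ includes $s$. If $h(d)=s$, this holds because $\rho(s)\subsetneq s$. Otherwise, it holds because distinct addresses are incomparable. Thus there is a world $(s,h')$ with $h'(d)=t_d$ for all $d\in F$, and it lies in $V$. For any single $d\in F$, changing $h'(d)$ to $\emptyset$ gives a world of place $s$ outside $V$.

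Consequently, $F=\emptyset$ if $V$ is uniform, and $F\subseteq\{e\}$ if $V=X_e$ with $X$ uniform. This proves the non-trivial directions of Points 1 and 2.

For Point 3, $\mathbf C$ holds by construction. We have just seen that $V\neq\emptyset$, which gives $\mathbf P$ and hence $\mathbf D$. If $\mathbf N\in L$, then $W\in\mathcal E$. If $\mathbf Q\in L$, then $\mathcal E=\emptyset$, and $\Psi$ and each $Z(t,d)$ miss a world of place $\infty$. If $\mathbf T\in L$, then $\tau=\mathsf c$ by wildness, so $V$ contains all worlds of place $0$, including $w$. ∎

### B.3 Rules that Preserve Validity in $\mathcal S$

Fix an address $s_0$. Let $\nu$ be the number of distinct sets $\{s\in\mathcal A\mid s\subseteq u\}$ with $u\in T_{s_0}$. For $\varphi_k^\tau$, we have $\nu=2^{k-1}$. For $\xi_m^\tau$, we have $\nu\geq2^m$, as witnessed by $u=\emptyset$ and by the addresses $u\ne s_0$.

**Claim 7.** *Every instance of a sound schema of rank $q$ with $2^q<\nu$ preserves validity in $\mathcal S$.*

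*Proof of Claim.* Let $\sigma$ be a substitution that makes the premises valid in $\mathcal S$. For a subconcept or subformula $E$ *of the schema*, let $\operatorname{val}(E)$ be the value of $\sigma E$ in $\mathcal S$. It is uniform by Claim 5.

Call a non-empty $t\subseteq\Theta$ *visible* if $\operatorname{val}(C)_d\in\{Z(t,d),\Psi\cap Z(t,d)\}$ for some subconcept $C$ of the schema and some $d\in\mathbb N$. Let $\rho(s)$ be the union of the visible subsets of $s$. Then, for all subconcepts $C$ of the schema and all $w$ and $e$,
$$\operatorname{val}(C)_e\in N^{\mathrm{id}}(w,e)\quad\text{iff}\quad\operatorname{val}(C)_e\in N^\rho(w,e).\tag{5}$$

We show that $\rho$ is proper. Let $\operatorname{tr}(C)$ be the set of $u\in T_{s_0}$ such that $\operatorname{val}(C)$ contains the pairs $((s_0,h),d)$ with $h(d)=u$. The map $\operatorname{tr}$ commutes with the Boolean operations. We have $\operatorname{tr}(\exists r.C)=\emptyset$, since roles are empty at place $s_0$. Also, $\operatorname{tr}(\Box_iC)$ is $\emptyset$ or $T_{s_0}$, since by (4) the condition $\operatorname{val}(C)_d\in\mathcal E$ does not depend on $d\in\mathbb N$.

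All sets $\operatorname{tr}(C)$ therefore lie in the Boolean algebra generated by the $q$ sets $\operatorname{tr}(A)$, for the concept names $A$ of the schema. This algebra has at most $2^q$ atoms. For each visible $t$, it contains $\{u\in T_{s_0}\mid t\subseteq u\}$. If $\rho$ were the identity, taking intersections would put $\{u\in T_{s_0}\mid s\subseteq u\}$ into the algebra for every address $s$. It would then have at least $\nu>2^q$ atoms. So $\rho$ is proper.

Now define an ordinary constant domain model on $\mathcal F^\rho$, with domain $\Delta$. Interpret each concept name $A$ of the schema by $\operatorname{val}(A)$, each role name $r$ as $\sigma r$ is interpreted in $\mathcal S$, and each individual name by $*$. Replace each formula variable $\pi$ of the schema by $[A_\pi]$, where $A_\pi$ is a new concept name denoting $\Delta$ on $\operatorname{val}(\pi)$ and $\emptyset$ elsewhere.

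By induction, each subexpression $E$ of the schema has the value $\operatorname{val}(E)$ in this model. The non-modal steps are immediate. For modalised formulas, use Claim 6(1). For modalised concepts, use Claim 6(2) and (5).

Constant domain models are also varying domain models, so this is an $(L,\tau)$-model by Claim 6(3). The premises are valid in it, and by soundness so is the conclusion. Hence the $\sigma$-instance of the conclusion has value $W$ in $\mathcal S$. ∎

**Claim 8.** *Every application of $\mathsf R$ or $\mathsf R_{\mathbf D}$ with fewer than $|\mathcal A|$ distinct variables preserves validity in $\mathcal S$.*

*Proof of Claim.* Equivalence (2) uses only the non-modal truth clauses, so it holds in $\mathcal S$. Also, $S^{\mathsf v}$ propositionally implies $S^{\mathsf c}$. Suppose that the premises are valid in $\mathcal S$, and fix a world $w=(p,h)$ and an assignment $f$. As $\mathbf M\notin L$, the set $\bigcap_j\llbracket\gamma_j\rrbracket_f$ equals $\llbracket\delta\rrbracket_f$ for $\mathsf R$, and equals $W\setminus\bigcap_{j'}\llbracket\delta_{j'}\rrbracket_f$ for $\mathsf R_{\mathbf D}$.

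Some address $s$ differs from $h(f(x))$ for all variables $x$ of the application. Let $\rho(s)=\emptyset$, and let $\rho$ be the identity elsewhere. Then $\rho$ is proper, and $N^\rho(w,f(x))=N^{\mathrm{id}}(w,f(x))$ for all these $x$. By Claims 5 and 6, every item $\gamma$ of the application satisfies
$$w\in\llbracket\Box_i\gamma\rrbracket_f\quad\text{iff}\quad\llbracket\gamma\rrbracket_f\in\widehat N^\rho(w).$$
The proof of Claim 6 shows that $\mathcal F^\rho$ satisfies $\mathbf C$ and $\mathbf D$. The sequent in the conclusion therefore holds at $w$ under $f$. By (2), its translation is valid in $\mathcal S$. ∎

### B.4 The Remaining Proofs

*Proof of Theorem 3.* Take $\mathcal S$ for $\varphi_k^\tau$, so that $\nu=2^{k-1}$. By Claim 7, everything derived from sound schemata of rank less than $k-1$ is valid in $\mathcal S$. By Claim 4, $\varphi_k^\tau$ is not. ∎

*Proof of Corollary 4.* Theorem 1(2) shows that Point 1 implies Point 2, which clearly implies Point 3. In a wild case, a complete calculus derives every $\varphi_k^\tau$ by Proposition 2, so its ranks are unbounded by Theorem 3. ∎

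*Proof of Theorem 5.* Take $\mathcal S$ for $\xi_m^\tau$, so that $\nu\ge|\mathcal A|=2^m$. The schemata of $\mathcal H_L^\tau(\infty)$ other than $\mathsf R$ and $\mathsf R_{\mathbf D}$ have rank at most $3<m$. By Claim 7, they and the added schemata preserve validity in $\mathcal S$. By Claims 4 and 8, a derivation of $\xi^\tau_m$ must therefore apply $\mathsf R$ or $\mathsf R_{\mathbf D}$ with at least $2^m$ variables. Each variable contributes a disjunct to the conclusion. Finally, an application in $\mathcal H_L^\tau(\kappa)$ has at most $2\kappa$ variables. ∎

*Proof of Corollary 6.* The proof of Proposition 2 uses only the $\mathbf C$-condition for $\mathcal N_1$. The proof of Claim 7 invokes soundness only on frames $\mathcal F^\rho$ with $\rho$ proper, and these belong to $\mathcal C$. So the proof of Theorem 3 applies unchanged. ∎

*Proof of Proposition 7.* The naming rule preserves $(L,\mathsf c)$-validity. Given a counterexample to its conclusion, reinterpret $a$ at all worlds as the offending object.

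By Theorem 1(1), it remains to simulate $\mathsf R$ and $\mathsf R_{\mathbf D}$ when $\mathbf C\in L$. Replace the variables $x$ of an application by distinct fresh names $a_x$, so that all items become formulas. From each original premise, the base calculus derives the corresponding premise about these formulas.

Binary $\mathsf R$ yields $\Box_i\psi\wedge\Box_i\psi'\to\Box_i(\psi\wedge\psi')$. We may therefore replace each list by its conjunction and apply the rule with $k=l=1$. The rigidity axiom and the base calculus then give the desired conclusion, except that each disjunct $\Lambda_x\sqsubseteq\Pi_x$ appears as $(\Lambda_x\to\Pi_x)(a_x)$. One use of the naming rule for each variable completes the derivation. ∎
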